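# Which Quantile Regret Bounds Can Hold at the Same Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter-free Hedge algorithm bounds its regret to the top $\epsilon$ fraction of actions for all $\epsilon$ at once. We ask which functions of $\epsilon$ can be guaranteed in this way. For every number of actions $N$ and all long horizons $T$, we show that one explicit Gaussian inequality gives the answer, up to a universal constant factor in $\epsilon$. Sufficiency comes from a potential-based algorithm whose weights are normalized by a shift. Necessity comes from an adversary who moves the actions in teams and splits the teams that do well. As a consequence, the price of not knowing $\epsilon$ is to replace $\epsilon$ by $\epsilon/\Theta(\ln N)$. For bounds that do not involve $N$, the price is an additive multiple of $\sqrt T$, which can be made small but cannot vanish as $\epsilon\to0$. We also find the least regret to the median action that is compatible with the classical bound for the best action.

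## 1 Introduction

Luo and Schapire [1] derived Hedge algorithms from drifting games and measured them by their *$\epsilon$-regret*, the regret to the $\lceil N\epsilon\rceil$-th best action. A minimax analysis fixes $\epsilon$ in advance. Yet two of their algorithms, including NormalHedge.DT, do not depend on $\epsilon$, and so guarantee an entire curve $\epsilon\mapsto\mathbf R^\epsilon_T$. Different potentials give different curves.

This raises a question: *which curves are possible, and can all of them be obtained from potentials?* The order $\sqrt{T\ln(1/\epsilon)}$ is known to be attainable for all $\epsilon$ together. But a constant factor in the regret corresponds to a power of $\epsilon$, so this says little about how many actions can beat the player by a given amount. We determine the possible curves up to a constant factor in $\epsilon$ itself.

**A characterization** (Section 3). Let $Z$ be a standard Gaussian and let $\epsilon$ range over a dyadic grid. The bounds $\mathbf R^\epsilon_T\le r_\epsilon\sqrt T/2$ can hold together when
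$$\sum_\epsilon\frac{\mathbb E[Z+a-r_\epsilon]_+}{\epsilon}\;\le\;\text{const}\cdot a\qquad\text{for some }a>0 .$$
With a small constant the condition is sufficient for every $T$. With a large constant it is necessary for long horizons.

**The price of being parameter-free** (Section 4). An algorithm tuned for one $\epsilon$ can achieve $\sqrt{T\ln(1/\epsilon)/2}$. We show that no bound independent of $N$ can come within $o(1)\cdot\sqrt T$ of this as $\epsilon\to0$. An excess of $\delta\sqrt T$ is possible for every $\delta>0$. If the bound may depend on $N$, the best uniform loss relative to the tuned minimax regret is a factor $\Theta(\ln N)$ in $\epsilon$.

**The best action versus the median** (Section 4). An algorithm with the classical regret $\sqrt{T\ln N/2}$ to the best action must have regret at least $(\frac12-o(1))\sqrt{T\ln\ln N}$ to the median action, and this is tight.

**Related work.** Simultaneous $\epsilon$-regret bounds begin with NormalHedge [3] and were sharpened in [4, 1, 5, 6, 7]. A second-order bound was proved recently in [8]. As far as we know, the worst-case bounds in this line of work have leading term at least $\sqrt{2T\ln(1/\epsilon)}$, twice the tuned value. Aggregating over a grid of learning rates restores the leading constant at an additive cost of order $\sqrt{T\ln\ln(1/\epsilon)}$. The lower bound of [6] treats one $\epsilon$ at a time, so it does not detect a cost of simultaneity.

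Closest in spirit is Freund [9], who proposes an equivalence between a tail bound $G$ on the regrets and a bound on the average of the potential $1/G$. For a fixed regret distribution only one direction holds, since $1/G$ has infinite mean when the tail equals a continuous $G$. Our converse concerns what can be guaranteed in the game, and it needs a new adversary. Foster, Rakhlin and Sridharan [10] express the achievability of general adaptive bounds through a minimax value and give sufficient conditions. Trade-offs between regrets to comparators named in advance are studied in [11, 12], and the lower bound in Corollary 3 has the same flavor.

Several of our tools are borrowed. Weighting by differences of potentials comes from [1]. Normalizing by a shift appears in INF [13] and in [6], and its value function is the optimized certainty equivalent of [14]. We use a comparison inequality of Pinelis [15]. The adversary adapts multilevel splitting from rare-event simulation [16], and we analyze it by size-biasing, as is done for branching processes [17].

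## 2 Reviewing Hedge and $\epsilon$-Regret

There are $N\ge2$ actions and $T$ rounds [2]. In round $t$ the player picks a distribution $\mathbf p_t$, sees $\boldsymbol\ell_t\in[0,1]^N$, and pays $\mathbf p_t\cdot\boldsymbol\ell_t$. The $\epsilon$-regret $\mathbf R_T^\epsilon$ is the player's total loss minus the $\lceil N\epsilon\rceil$-th smallest total loss of an action. It is nonincreasing in $\epsilon$.

We view the actions as chips on a line. Put
$$h=1/\sqrt T,\qquad g_{t,i}=(1-2\ell_{t,i})h\in[-h,h],\qquad \mathbf x_t=\sum_{\tau\le t}\mathbf g_\tau .$$
If $q_m(\mathbf x)$ denotes the $m$-th largest coordinate of $\mathbf x$, then
$$\mathbf R_T^{m/N}=\frac{\sqrt T}{2}\Big(q_m(\mathbf x_T)-\sum_{t}\mathbf p_t\cdot\mathbf g_t\Big).\tag{1}$$

A *rank* is a number $m\in\{1,2,4,\dots\}$ with $m\le N/2$, and its *level* is $\epsilon=m/N$. A *profile* $r$ assigns a value in $\mathbb R\cup\{\infty\}$ to each rank, written $r_m$ or $r_\epsilon$. It is *achievable at horizon $T$* if some algorithm guarantees $\mathbf R^\epsilon_T\le r_\epsilon\sqrt T/2$ for all levels and all loss sequences. The algorithm may know $T$.

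Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Let
$$Q(b)=\Pr[Z>b],\qquad z=Q^{-1},\qquad\psi(b)=\mathbb E[Z-b]_+,\qquad\psi(\infty)=0 .$$
We use the following standard estimates, valid for $b,v\ge0$:
$$Q(b)\asymp\frac{e^{-b^2/2}}{1+b},\qquad\psi(b)\asymp\frac{e^{-b^2/2}}{(1+b)^2},\qquad Q(b+v)\le e^{-(1+b)v/3}Q(b).\tag{2}$$
The last holds because the Gaussian hazard rate at $b\ge0$ is at least $\max\{b,\sqrt{2/\pi}\}$.

## 3 Achievable Regret Profiles

### 3.1 A Characterization

Define
$$\kappa(r)=\inf_{a>0}\ \frac1a\sum_{\text{levels }\epsilon}\frac{\psi(r_\epsilon-a)}{\epsilon}.$$

**Theorem 1.** *There are universal constants $c_*,C_*>0$ such that, for every $N\ge 2$ and every profile $r$:*

*(1) If $\kappa(r)<c_*$, then $r$ is achievable at every horizon.*

*(2) If $r$ is achievable at infinitely many horizons, then $\kappa(r)\le C_*$.*

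The gap between the two thresholds is a constant factor in $\epsilon$. To see this, put $r'_\epsilon=r_{\epsilon/2^j}$, with value $\infty$ when $\epsilon/2^j<1/N$. Then $\kappa(r')\le2^{-j}\kappa(r)$. So, for a universal $j$, the algorithm below achieves $r'$ whenever any algorithm achieves $r$ at long horizons.

Since $\psi(b-a)\ge aQ(b)$, part (2) contains a Kraft-type inequality:
$$\sum_\epsilon\frac{Q(r_\epsilon)}{\epsilon}\le\kappa(r)\le C_* .\tag{3}$$
The usual adversary, who flips independent coins, bounds only the largest term of this sum.

### 3.2 Designing Potentials and Algorithms

We build potentials from fifth powers in order to use the following result. It is the one-step case of the main theorem of [15].

**Lemma 1** (Pinelis). *If $Y$ has mean zero and takes values in an interval of length $2h$, then $\mathbb E[Y-d]_+^5\le\mathbb E[hZ-d]_+^5$ for every real $d$.*

The next lemma, proved in Appendix A, shows that passing to fifth powers costs only a constant.

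**Lemma 2.** *Let $\rho=1/b$ if $b\ge1$ and $\rho=1+|b|$ otherwise, and put*
$$f_b(x)=\rho\left[\frac{x-b+4\rho}{5\rho}\right]_+^5 .$$
*Then $f_b(x)\ge[x-b]_+$ for all $x$, and $\mathbb Ef_b(Z)\le C\psi(b)$.*

> **Algorithm 1: A Hedge algorithm for a given profile**
>
> **Input:** $T$, a profile $r$ that is not identically $\infty$, and $a>0$.
>
> Set $\Phi_T(x)=\sum_{m:\,r_m<\infty}f_{r_m-a}(x)/m$ and $\Phi_t(x)=\mathbb E\,\Phi_T\big(x+\sqrt{1-t/T}\,Z\big)$.
>
> For $t=1,\dots,T$, play
> $$p_{t,i}=\frac{\Phi_t(x_{t-1,i}-u+h)-\Phi_t(x_{t-1,i}-u-h)}{2h},$$
> where $u\in\mathbb R$ is chosen so that the weights sum to one.

The weights are nonnegative. Their sum is continuous and nonincreasing in $u$, with limits $\infty$ and $0$, so $u$ exists and can be found by bisection.

The recipe of [1] divides the weights by their sum, and its potentials allow each chip an interval of movements twice as long as the range of the losses. Normalizing by a shift lets us keep the original range, which saves a factor of two in the regret.

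*Proof of Theorem 1(1).* The case $r\equiv\infty$ is trivial. Otherwise define
$$V_t(\mathbf x)=\inf_{v\in\mathbb R}\Big(v+\sum_i\Phi_t(x_i-v)\Big).$$
If $c_*$ is small enough, Lemma 2 lets us choose $a$ with $V_0(\mathbf 0)\le N\Phi_0(0)\le a$. For every $v$ and every rank $m$ with $r_m<\infty$, Lemma 2 also gives
$$v+\sum_i\Phi_T(x_i-v)\ \ge\ v+[q_m(\mathbf x)-v-r_m+a]_+\ \ge\ q_m(\mathbf x)-r_m+a .$$
Thus $V_T(\mathbf x_T)\ge q_m(\mathbf x_T)-r_m+a$. By (1), it remains to prove
$$V_t(\mathbf x_t)-\mathbf p_t\cdot\mathbf g_t\le V_{t-1}(\mathbf x_{t-1}).\tag{4}$$

Consider the convex function $F(v)=v+\sum_i\Phi_t(x_{t-1,i}-v)$. The choice of $u$ says exactly that $F(u-h)=F(u+h)$. Bounding each $\Phi_t(x_{t-1,i}-u+g)$ by its chord over $g\in[-h,h]$ gives
$$V_t(\mathbf x_t)-\mathbf p_t\cdot\mathbf g_t\le\tfrac12\big(F(u-h)+F(u+h)\big)=F(u+h).$$
On the other side, $V_{t-1}(\mathbf x_{t-1})=\inf_v\mathbb EF(v+hZ)$. Fix $v$.

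If $|v-u|\ge h$, convexity and Jensen's inequality give $F(u+h)\le F(v)\le\mathbb EF(v+hZ)$.

If $|v-u|<h$, there is a mean-zero $Y$ with $v+Y\in\{u-h,u+h\}$. The function $F$ is a linear function plus a nonnegative mixture of functions $v\mapsto[d-v]_+^5$. Applying Lemma 1 to $-Y$, we get $F(u+h)=\mathbb EF(v+Y)\le\mathbb EF(v+hZ)$. This proves (4). ∎

### 3.3 Designing Adversaries

A *team process* with $S$ steps starts all actions at position $0$. Before each step it partitions the actions into teams, depending on the past. Each team rests or moves. All members of a moving team receive the same $\mathcal N(0,1/S)$ increment, independent of the other teams and of the past. If the final positions are $\mathbf X$, the *payoff* is $\max_m(q_m(\mathbf X)-r_m)$.

Such a process can be simulated with coin flips, which gives the following lemma (see Appendix A).

**Lemma 3.** *If $r\not\equiv\infty$ is achievable at infinitely many horizons, then every team process has expected payoff at most $0$.*

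The main work is the next lemma. For a single rank $m$, dividing $n$ actions into $n/m$ teams gives $n/m$ chances to pass a threshold. The lemma says that the same $n$ actions can supply these chances for all ranks together.

**Lemma 4** (Splitting). *Let $n$ be a power of two, let $\mathcal M\subseteq\{1,2,4,\dots,n\}$ be nonempty, and let $b_m\ge0$ satisfy $\sum_{m\in\mathcal M}\frac nmQ(b_m)\le4$. For all large $S$, there is a team process on $n$ actions with*
$$\mathbb E\max_{m\in\mathcal M}\,[q_m(\mathbf X)-b_m]_+\ \ge\ c\sum_{m\in\mathcal M}\frac nm\,\psi(b_m).$$

The proof is in Appendix B. All actions start in one team, and a team is halved as its prospects improve. Halving must come early enough that the chances are nearly independent. It must also come late enough that a team ending just above $b_m$ still has $m$ members.

*Proof of Theorem 1(2).* Let $\mathcal M$ be the set of ranks $m\le N/4$ with $r_m<\infty$. If $\mathcal M$ is empty, at most one $r_m$ is finite, and letting $a\to\infty$ shows that $\kappa(r)\le4$. So assume $\mathcal M$ is nonempty.

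We run independent team processes on disjoint blocks of actions, with a common large $S$. Unused actions rest. The payoff of a block is computed within the block, over the ranks not exceeding its size. The payoff of a union of blocks is at least that of each part.

Say that a collection of blocks *secures* $a$ if its expected payoff is at least $-a$. Suppose it does, and add a block with payoff $Y$. By independence and Jensen's inequality, the new expected payoff is at least
$$\mathbb E\max\{-a,Y\}=-a+\mathbb E[Y+a]_+ .\tag{5}$$

A resting block of $\lfloor N/4\rfloor$ actions secures $a_0=\min_{m\in\mathcal M}r_m$. For $a\le a_0$ and $m\in\mathcal M$, put $b_m=r_m-a\ge0$, and let
$$W(a)=\sum_{m\in\mathcal M}Q(b_m)/m\ \le1 .$$

*Step 1: making $W$ small.* Suppose $a\le a_0$ is secured. Let $n$ be the power of two with $2<nW(a)\le4$. The ranks $m>n$ contribute at most $1/(2n)<W(a)/4$ to $W(a)$.

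Let $\beta$ be a median of the values $b_m$, $m\le n$, under the weights $Q(b_m)/m$. Among these ranks, those with $b_m\le\beta$ carry weight at least $3W(a)/8$, and so do those with $b_m\ge\beta$.

Apply Lemma 4 to the first group, using $n$ new actions. By (2) and (5), this secures $a'=a-c_1/(1+\beta)$ for a universal $c_1>0$. By (2), passing from $a$ to $a'$ multiplies the weight of each rank in the second group by at most $e^{-c_1/3}$. No weight increases. Hence $W(a')\le\lambda W(a)$ for a universal $\lambda<1$.

Repeat this while $W(a)>C_1/N$, where $C_1=16/(1-\lambda)$. Each repetition uses at most $4/W(a)$ actions, so in total they use at most $4N/(C_1(1-\lambda))=N/4$. We end with a secured value $a$ satisfying $W(a)\le C_1/N$, and with at least $N/2$ unused actions.

*Step 2: adding one more block.* By (5) and Lemma 3, every block formed from the unused actions satisfies $\mathbb E[Y+a]_+\le a$.

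For any rank $m$, take a single moving team of $m$ actions. This gives $\psi(r_m-a)\le a$. In particular $a>0$, and
$$\sum_{m>2N/C_1}\frac Nm\,\psi(r_m-a)\le C_1a .$$

If some rank $m\le2N/C_1$ has $r_m<\infty$, take instead a block whose size $n$ is the power of two in $(2N/C_1,4N/C_1]$. Then $n\le N/4$ and $nW(a)\le4$, so Lemma 4 gives
$$c\sum_{m\le n}\frac nm\,\psi(r_m-a)\le a .$$
Since $N/n\le C_1/2$, the last two inequalities together show that $\kappa(r)\le C_*$. ∎

## 4 Consequences and Applications

The three corollaries below are proved in Appendix C.

**The price in $\epsilon$.** Suppose that only one level is constrained, with $r_\epsilon=z(\epsilon/P)$. Then $\kappa(r)\ge1/P$ by (3). For $P\ge4$, taking $a=1/r_\epsilon$ gives $\kappa(r)\le C/P$. So for small $\epsilon$ and long horizons, the tuned minimax $\epsilon$-regret is $z(\Theta(\epsilon))\sqrt T/2$. When all levels are constrained, a constant $P$ no longer suffices.

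**Corollary 1.** *The infimum of those $P\ge1$ for which the profile $r_\epsilon=z(\epsilon/P)$ is achievable at all horizons is $\Theta(\ln N)$.*

**Bounds independent of $N$.** The guarantee of NormalHedge.DT does not involve the number of actions. For such guarantees the price is additive.

**Corollary 2.** *(1) For every $\delta\in(0,1]$, $N$ and $T$, Algorithm 1 with a suitable input guarantees, for all $\epsilon\in(0,1]$,*
$$\mathbf R_T^\epsilon\le\sqrt{\tfrac T2\,(L+2\ln\ln L)}+\delta\sqrt T,\qquad\text{where }L=\ln\frac{C}{\epsilon\delta}.$$

*(2) Let $\varrho:(0,1]\to\mathbb R$. Suppose that for every $N$ and $T$ some algorithm guarantees $\mathbf R^\epsilon_T\le\varrho(\epsilon)\sqrt T$ for all $\epsilon$. Then*
$$\liminf_{\epsilon\to0}\Big(\varrho(\epsilon)-\sqrt{\tfrac12\ln(1/\epsilon)}\Big)>0 .$$

For the bound in part (1), this limit equals $\delta$. Part (2) rules out, for example, every bound of the form $\sqrt{\frac T2\left(\ln\frac1\epsilon+O(\ln\ln\frac1\epsilon)\right)}$.

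**The best action versus the median.** Regret $O(\sqrt T)$ to the median is easy to obtain on its own. It cannot be combined with the classical bound for the best action.

**Corollary 3.** *Let $N$ be a power of two. Let $\varrho_N$ be the infimum of those $\varrho$ such that, for every $T$, some algorithm guarantees both $\mathbf R_T^{1/N}\le\sqrt{T\ln N/2}$ and $\mathbf R^{1/2}_T\le\varrho\sqrt T$. Then $\varrho_N=(\frac12+o(1))\sqrt{\ln\ln N}$ as $N\to\infty$.*

**Boosting.** As in [1], treat each training example as an action, give it loss $1$ when the weak hypothesis is correct on it, and output the unweighted majority vote. Suppose all edges are at least $\gamma$, and a fraction $\epsilon>0$ of the examples have margin at most $\theta$, where $-1\le\theta\le2\gamma$. Then $\mathbf R^\epsilon_T\ge T(\gamma-\theta/2)$. Corollary 2(1) with $\delta=1/\sqrt T$ gives $L+2\ln\ln L\ge\frac12T(2\gamma-\theta)^2-4$, and hence
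$$\epsilon\le C\sqrt T\,\ln^2(2T)\,\exp\!\big(-\tfrac12T(2\gamma-\theta)^2\big).$$
The booster needs $T$, but neither $\gamma$ nor $\theta$. Its training-error exponent is $2T\gamma^2$, compared with $T\gamma^2/3$ in the bound for NH-Boost.DT. That algorithm does not need $T$, and we do not determine whether an unknown horizon has a further cost at this precision.

## References

[1] H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. *NIPS*, 2014.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[3] K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. *NIPS*, 2009.

[4] A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010.

[5] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

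[6] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

[7] N. J. A. Harvey, C. Liaw and V. S. Portella. Continuous prediction with experts' advice. *JMLR*, 2024.

[8] Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

[9] Y. Freund. Optimal online learning using potential functions. arXiv:2106.10717, 2021.

[10] D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NIPS*, 2015.

[11] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[12] W. M. Koolen. The Pareto regret frontier. *NIPS*, 2013.

[13] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

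[14] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.

[15] I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 2006.

[16] T. Dean and P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Processes and their Applications*, 2009.

[17] R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.

## A Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2.* For $x\ge b$, the AM–GM inequality gives $\big(\frac{(x-b)+4\rho}5\big)^5\ge(x-b)\rho^4$. This proves the first claim.

Let $\varphi$ be the Gaussian density. It satisfies $\varphi(b+v)\le\varphi(b)e^{-bv}$ for all real $v$. For $b\ge1$ we therefore have
$$\mathbb Ef_b(Z)=\frac{b^4}{5^5}\int_0^\infty v^5\varphi\big(b-\tfrac4b+v\big)\,dv\le\frac{120e^4}{5^5}\cdot\frac{\varphi(b)}{b^2}\le C\psi(b).$$
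For $b<1$ we have $\mathbb Ef_b(Z)\le\rho\,\mathbb E(1+|Z|)^5$, while $\psi(b)\ge\max\{\psi(1),-b\}\ge c\rho$. ∎

*Proof of Lemma 3.* Simulate each step by $\lfloor T/S\rfloor$ rounds. In each round, every moving team draws a fresh fair sign, and its members receive $g_{t,i}=\pm h$ accordingly. Resting actions receive $0$, as do all actions in the leftover rounds.

At the end of a step, convert each moving team's displacement into an exact $\mathcal N(0,1/S)$ variable by the randomized quantile transform. Use these Gaussian variables to run the team process and to choose the next partition.

The quantile coupling attains the $L^1$ Wasserstein distance. This distance tends to $0$ as $T\to\infty$, by the central limit theorem and the boundedness of second moments. Since $N$ and $S$ are fixed, $\mathbb E\|\mathbf x_T-\mathbf X\|_\infty\to0$.

Each $\mathbf g_t$ has conditional mean zero, so $\mathbb E\sum_t\mathbf p_t\cdot\mathbf g_t=0$. If $r$ is achievable at horizon $T$, then (1) gives $\mathbb E\max_m(q_m(\mathbf x_T)-r_m)\le0$. The payoff is 1-Lipschitz in the sup norm, so the claim follows by letting $T\to\infty$ along these horizons. ∎

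## B Proof of Lemma 4

Fix $\eta=1/100$.

**Step 1: replacing thresholds by cells.** For integers $k\ge1$, let $I_k=(\sqrt{2k},\sqrt{2k+2})$. Then $\Pr[Z\in I_k]\asymp e^{-k}/\sqrt k$.

Assign rank $m$ to the cell $k=\lceil b_m^2/2\rceil+1$. Every point of this cell exceeds $b_m$ by at least $1/\sqrt{2k}$. For each cell that occurs, let $m(k)$ be the smallest rank assigned to it, and put
$$\epsilon_k=m(k)/n,\qquad w_k=\Pr[Z\in I_k]/\epsilon_k .$$
Then $\sum_kw_k\le4$. The ranks are distinct powers of two, so (2) gives $\sum_m\frac nm\psi(b_m)\le C\sum_kw_k/\sqrt k$.

Call $\sum w_k/\sqrt k$ the *value* of a set of cells. Call the size of a team divided by $n$ its *share*. It suffices to construct a process for which
$$\mathbb E\max\{k^{-1/2}:\text{a team of share at least }\epsilon_k\text{ ends in }I_k\}\ \ge\ c\sum_kw_k/\sqrt k,\tag{6}$$
where an empty maximum is $0$.

**Step 2: pruning the cells.** Put $u_k=e^{-k}/\epsilon_k\asymp w_k\sqrt k$. We find a set $\mathcal K$ of cells that keeps a constant fraction of the value and satisfies, for all $k,l\in\mathcal K$,
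$$\bar w:=\sum_{j\in\mathcal K}w_j\le Ce^{\eta k}w_k,\qquad\qquad u_l\le e^{\eta|l-k|}u_k .\tag{7}$$

The set of cells with $w_k\ge e^{-\eta k}$ has the first property. If it carries half of the value, keep it. Otherwise consider its complement, with total weight $w'$ and smallest index $k_0$. Since $\epsilon_{k_0}\le1$, we have $w'\ge ce^{-2k_0}$. Delete two groups of cells from the complement:

- The cells with $k>Dk_0$. Each has $w_k<e^{-\eta k}$, so for a large universal $D$ their total weight is at most $w'/4$.
- The cells with $w_k<\frac\eta4e^{-\eta k}w'$. Their total weight is also at most $w'/4$.

What remains has the first property and value at least $w'/(2\sqrt{Dk_0})$. The whole complement had value at most $w'/\sqrt{k_0}$.

The first property passes to subsets. To get the second, map each remaining $k$ to a remaining $l$ that maximizes $u_le^{-\eta|l-k|}$, and let $\mathcal K$ be the image. The triangle inequality gives the second property on $\mathcal K$. If $k$ maps to $l$, then
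$$\frac{u_k}{k}\le\frac{u_l}{l}\,(1+|l-k|)\,e^{-\eta|l-k|}.$$
Summing over $k$ shows that only a constant factor of the value is lost.

**Step 3: the process.** Define
$$\xi(y)=\sum_{k\in\mathcal K}\frac{\mathbf 1\{y\in I_k\}}{\epsilon_k},\qquad\xi_t(x)=\mathbb E\,\xi\big(x+\sqrt{1-t}\,Z\big),\qquad H(v)=e^v\max_{l\in\mathcal K}u_le^{-\eta|v-l|}.$$
The slopes of $\ln H$ lie in $[1-\eta,1+\eta]$. By (7), $H(k)=1/\epsilon_k$ for $k\in\mathcal K$. Writing $s=1-t$, put
$$\zeta_t(x)=\begin{cases}\xi_t(x)^{3/2},&t<1/2,\\[2pt] H\big((1-s/4)\,x^2/(2t^2)\big),&t\ge1/2 .\end{cases}$$

Index the steps by the grid times $t=0,1/S,\dots,1-1/S$. Start with one team, and let all teams move in every step. Before the step at time $t$, a team at position $x$ with share $\nu$ is halved, in a fixed way, if $\nu\zeta_t(x)>C_0$ and it has more than one member. This is repeated until no team qualifies. The universal constant $C_0$ is chosen in Step 5.

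The path of each action has the law of a Brownian motion $X$ observed on the grid. Its share $\nu_t$, after the halvings at time $t$, is determined by its own path up to time $t$.

**Step 4: a typical path ending in $I_k$.** Fix $k\in\mathcal K$ and write $y=X_1$. The process $X_t-ty$ is a Brownian bridge independent of $y$, also in the reversed time $s$. For $\alpha,\beta>0$, a bridge crosses the line $\beta+\alpha s$ with probability $e^{-2\beta(\alpha+\beta)}$. So for a universal $D'$, the event
$$E:\qquad|X_t-ty|\le\eta ys+D'/y\quad\text{for all }t\in[0,1]$$
has probability at least $5/6$ given $y\in I_k$. Below we abbreviate $\xi_t=\xi_t(X_t)$ and $\zeta_t=\zeta_t(X_t)$.

*Times $t\ge1/2$.* Suppose $y\in I_k$ and $E$ holds. Then $|X_t^2/(2t^2)-k|\le5\eta ks+C$. So the argument of $H$ in $\zeta_t$ lies between $k-0.3ks-C$ and $k+C$, which gives
$$c\,e^{-ks/3}\le\epsilon_k\zeta_t\le C.\tag{8}$$

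The slope bounds on $\ln H$ also give $\epsilon_k\xi(x)\le\sum_{\gamma=1\pm\eta}e^{\gamma(x^2/2-k)}$ for all $x$. Integrating against a Gaussian,
$$\epsilon_k\xi_t\le\sum_{\gamma=1\pm\eta}(1-\gamma s)^{-1/2}\exp\Big(\gamma\Big[\frac{X_t^2}{2(1-\gamma s)}-k\Big]\Big).$$
On $E$ we have $X_t^2/2\le k(1-0.99s)^2+C$. For $s\le1/2$ and either value of $\gamma$, we have $(1-0.99s)^2\le1-\gamma s-0.47s$. Therefore
$$\epsilon_k\xi_t\le Ce^{-0.46ks}.\tag{9}$$

*Times $t\le1/2$.* If $y\in I_k$ and $E$ holds, then
$$X_t\le\sqrt{2k}\,(1-0.99s)+(D'+1)/\sqrt{2k}.$$
From any such position and time, the probability of ending above $\sqrt{2k}$ is at most $Ce^{-0.99^2ks}\le Ce^{-0.49k}$. This is Chernoff's bound with parameter $0.99\sqrt{2k}$.

The process $\xi_t$ is a nonnegative martingale starting at $\bar w$. It therefore reaches a level $\Lambda$ or more with probability at most $\bar w/\Lambda$. Apply the strong Markov property at the first time it does so, and then use (7):
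$$\Pr\Big[\sup_{t\le1/2}\xi_t\ge\Lambda,\ E,\ y\in I_k\Big]\le\frac{C\bar we^{-0.49k}}{\Lambda}\le\frac{Ce^{-0.48k}}{\epsilon_k\Lambda}\Pr[y\in I_k].$$
Take $\Lambda$ to be a large universal multiple of $e^{-0.48k}/\epsilon_k$, so that the right side is at most $\frac16\Pr[y\in I_k]$. Since $w_k\le4$, we have $1/\epsilon_k\le C\sqrt k\,e^k$. So if $\sup_{t\le1/2}\xi_t<\Lambda$, then for $t<1/2$,
$$\epsilon_k\zeta_t\le\epsilon_k\Lambda^{3/2}\le C\big(e^{-1.44k}/\epsilon_k\big)^{1/2}\le C.\tag{10}$$

*The grid.* When $y$ lies in the open cell $I_k$, the function $t\mapsto\xi_t$ is positive and continuous on $[0,1]$. For large $S$, it therefore at most doubles between consecutive grid times, with conditional probability at least $5/6$. There are finitely many cells, so one lower bound on $S$ serves for all of them.

Given $y\in I_k$, all the conclusions of this step hold together with probability at least $1/2$.

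**Step 5: the shares along such a path.** Let $C_0$ exceed the upper bounds in (8) and (10). A team of share at most $\epsilon_k$ is then never halved along this path. Shares are powers of two and $1/n\le\epsilon_k\le1$. It follows that $\nu_t\ge\epsilon_k$ and $\nu_t\zeta_t\le C_0$ at all grid times $t<1$.

For $t<1/2$ this gives $\nu_t\xi_t\le C\nu_t^{1/3}$. For $t\ge1/2$, (8) gives $e^{-ks/3}\le C\epsilon_k/\nu_t$. Since $0.46>4/9$, (9) then gives $\epsilon_k\xi_t\le C(\epsilon_k/\nu_t)^{4/3}$. In both cases,
$$\nu_t\xi_t\le C\big(\nu_t^{1/3}+(\epsilon_k/\nu_t)^{1/3}\big).\tag{11}$$

Write $t^-=t-1/S$, and adopt the conventions $\nu_{0^-}=1$ and $\nu_1=0$. For any grid path, define
$$\Sigma=\sum_{t\in\{0,1/S,\dots,1\}}(\nu_{t^-}-\nu_t)\,\xi_t .$$
On our path, the term $t=0$ is at most $\bar w\le4$. Every other nonzero term is at most $2\nu_{t^-}\xi_{t^-}$. The shares $\nu_{t^-}$ in these terms are distinct powers of two in $[\epsilon_k,1]$. Summing (11) over them gives $\Sigma\le C_2$ for a universal $C_2$.

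Call a grid path *$k$-good* if it ends in $I_k$, its team in the last step has share at least $\epsilon_k$, and $\Sigma\le C_2$. We have shown that each action's path is $k$-good with probability at least $\frac12\Pr[Z\in I_k]$.

**Step 6: from one action to all actions.** Let $X^i$ be the path of action $i$, and put $M=\frac1n\sum_i\xi(X_1^i)$.

At time $t<1$, a share $\nu_{t^-}-\nu_t$ of the actions leaves the team of $i$. Which actions leave is determined by the path of $i$ up to time $t$. Their later increments are Gaussian and independent of that entire path. So each of them has conditional expectation $\xi_t(X^i_t)$ for its final value of $\xi$. The actions that never leave end at $X_1^i$. Hence
$$\mathbb E[M\mid X^i]=\Sigma(X^i).$$

Let $G_i=k^{-1/2}$ if $X^i$ is $k$-good for some $k\in\mathcal K$, and $G_i=0$ otherwise. A maximum is at least a weighted average. Reading $0/0$ as $0$, and applying Jensen's inequality conditionally on $X^i$, we obtain
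$$\mathbb E\max_iG_i\ \ge\ \frac1n\sum_i\mathbb E\,\frac{\xi(X^i_1)\,G_i}{M}\ \ge\ \frac1n\sum_i\mathbb E\,\frac{\xi(X_1^i)\,G_i}{\Sigma(X^i)}\ \ge\ \frac1{2C_2}\sum_{k\in\mathcal K}\frac{w_k}{\sqrt k}.$$
By Step 2, this proves (6). ∎

## C Proofs of Corollaries 1, 2 and 3

We use the following consequence of (2): if $b\ge1$ and $0\le a\le1/b$, then $\psi(b-a)\le C\psi(b)\le CQ(b)/b$.

*Proof of Corollary 1.* There are $\lfloor\log_2N\rfloor$ levels, and each contributes $1/P$ to the sum in (3). This gives the lower bound.

Conversely, let $P\ge4$ and take $a=1/z(1/(NP))\ge1/\sqrt{2\ln(NP)}$. At the $j$-th largest level, $z(\epsilon/P)\ge\max\{1,c\sqrt j\}$. Therefore
$$\kappa(r)\le\frac{C}{aP}\sum_{j\le\log_2N}\frac1{\sqrt j}\le\frac{C\sqrt{\ln N\,\ln(NP)}}{P}.$$
This is below $c_*$ when $P$ is a large enough universal multiple of $\ln N$. ∎

*Proof of Corollary 2(1).* At each level, let $L=\ln(C_3/(\epsilon\delta))$, where $C_3\ge e^e$. Take $a=2\delta$ and $r_\epsilon=a+\sqrt{2L+4\ln\ln L}$. By (2),
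$$\frac{\psi(r_\epsilon-a)}{a\,\epsilon}\le\frac{C}{C_3\,L\ln^2L}.$$
The values of $L$ are at least $e$ and are spaced by $\ln2$. So $\kappa(r)\le C/C_3<c_*$ for large $C_3$.

Every $\epsilon\in[1/N,1]$ has a level in $(\epsilon/4,\epsilon]$. For $\epsilon<1/N$, the $\epsilon$-regret equals the $(1/N)$-regret. The stated bound follows with constant $4C_3$. ∎

*A two-level inequality.* Let $N$ be large and $0\le\delta\le1$. Consider a profile with value $x=\sqrt{2\ln N}+\delta$ at rank $1$ and a finite value $x'$ at the largest rank. We claim that if it is achievable at all horizons, then
$$\psi(x')\le C\Big(\delta+\frac{\ln\ln N}{\sqrt{\ln N}}\Big).\tag{12}$$

By Theorem 1(2), there is an $a>0$ with $\psi(x-a)\le Ca/N$ and $\psi(x')\le\psi(x'-a)\le Ca$. Since $\psi(x-a)\ge a-x$, the first inequality forces $a\le2x$. Thus $\psi(x-a)\le C\sqrt{\ln N}/N$, and in particular $x-a>0$. Now (2) gives
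$$(x-a)^2\ge2\ln N-3\ln\ln N-C.$$
Hence $a\le\delta+C\ln\ln N/\sqrt{\ln N}$, which proves (12).

*Proof of Corollary 2(2).* Suppose the limit inferior is at most $0$. Take a sequence $\epsilon\to0$ that attains it, and let $N=\lfloor1/\epsilon\rfloor$. The $\epsilon$-regret is then the regret to the best action, and $2\varrho(\epsilon)\le\sqrt{2\ln N}+\delta$ for some $\delta\ge0$ tending to $0$.

The largest level exceeds $1/4$, so (12) applies with $x'=2\varrho(1/4)$. In the limit it gives $\psi(2\varrho(1/4))=0$, which is impossible. ∎

*Proof of Corollary 3.* With $\delta=0$, (12) and (2) give $x'\ge(1-o(1))\sqrt{\ln\ln N}$.

Conversely, constrain only the levels $1/N$ and $1/2$, with values $\sqrt{2\ln N}$ and $\sqrt{\ln\ln N}$. Taking $a=1/\sqrt{2\ln N}$ gives
$$\kappa(r)\le\frac{C}{\sqrt{\ln N}}+\frac{C}{\ln\ln N}.$$
This is below $c_*$ for large $N$, so the profile is achievable. A profile value $x'$ corresponds to regret $x'\sqrt T/2$, and the claim follows. ∎
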